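\documentclass[reqno,11pt]{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\rank}{rank}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{rmk}[theorem]{Remark}

\title[The spectral measure of random geometric graphs]{The continuous part of the spectral measure of supercritical random geometric graphs has full support}
\author{Claude}
\date{Autonomous unpublished manuscript}

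\begin{document}

\begin{abstract}
We study the normalized Laplacian of random geometric graphs on a closed Riemannian manifold of dimension $m\geq2$ in the thermodynamic regime. We prove that, strictly above the percolation threshold, the non-atomic part of the limiting spectral measure charges every subinterval of $[0,2]$. Below the threshold this part vanishes. The main step concerns finitely supported eigenfunctions of the supercritical Poisson model. Outside a finite set of eigenvalues, the probability that such an eigenfunction has a connected piece with at least $k$ vertices at a given place is at most $C\exp(-ck^{(m-1)/m})$. On the flat torus, in the same regime and outside the same finite set, we also obtain a unique continuation principle from balls of logarithmic size.
\end{abstract}
\maketitle

\section{Introduction}

\subsection{The spectrum of a random geometric graph}
Let $M$ be a closed Riemannian manifold of dimension $m\geq 2$ and volume one, and fix $\alpha>0$. Sample $n$ independent uniform points of $M$, and join two of them when the balls of radius $\alpha n^{-1/m}$ around them meet. This is the random geometric graph $\Gamma_n$ in the \emph{thermodynamic regime}. The eigenvalues of its normalized Laplacian lie in $[0,2]$, and we set
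\[
\mu_n:=\frac1n\sum_{i=1}^n\delta_{\lambda_i(\Gamma_n)}.
\]
The measures $\E\mu_n$ converge weakly to a measure $\mu$ which depends only on $m$ and $\alpha$. It is the expected spectral measure of the \emph{Poisson model} $\Gamma$, whose vertices form a Poisson process of intensity one in $\R^m$ and whose edges join points at distance at most $2\alpha$. We denote by $\alpha_c$ the percolation threshold of $\Gamma$.

Lerario and Mulas \cite{LM} approached $\mu$ through the counting measures of types of components, in the spirit of \cite{ALL}. They list the eigenvalues $x_1,x_2,\ldots$ of all finite graphs, write
\begin{equation}\label{eq:LM}
\mu_n=\sum_j c_{j,n}\delta_{x_j},
\end{equation}
and let $n\to\infty$ in each coefficient. They point out that $\mu$ is poorly understood, and they ask how their limit objects depend on $\alpha$. In this paper we answer two questions about the expansion \eqref{eq:LM}. Where in the spectrum does it lose mass in the limit? How large are the structures which produce the coefficients that survive?

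\subsection{The continuous part}
Write $\mu_{\rm c}$ for the continuous, i.e.\ non-atomic, part of $\mu$.

\begin{theorem}\label{thm:support}
Let $m\geq2$. If $\alpha>\alpha_c$, then
\[
\supp\mu_{\rm c}=[0,2].
\]
If $\Gamma$ has almost surely no infinite component, in particular if $\alpha<\alpha_c$, then $\mu_{\rm c}=0$.
\end{theorem}

The second statement is elementary. The first says that the continuous part appears at all energies at once, as soon as $\alpha$ exceeds the threshold.

\begin{rmk}
Let $\alpha>\alpha_c$. By weak convergence, for every nonempty open interval $J\subset[0,2]$ and every $N$,
\[
\liminf_{n\to\infty}\ \E\sum_{j>N,\ x_j\in J}c_{j,n}\ \geq\ \mu_{\rm c}(J)>0 .
\]
So \eqref{eq:LM} loses mass in every interval. In particular, the description of $\mu$ as a sum of atoms in \cite[Theorem 7.4]{LM} does not hold above the threshold. The reason is that the cutoff in \cite[Lemma 7.2]{LM} depends on $n$.
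\end{rmk}

\subsection{Molecules}
The atoms of $\mu$ come from finitely supported eigenfunctions, which also occur inside the infinite component. Borrowing a word from the physics literature, we call \emph{molecule} a nonzero finitely supported eigenfunction whose support is connected by steps of graph distance at most two. Every finitely supported eigenfunction is a sum of molecules with disjoint supports. Theorem \ref{thm:support} will follow from the next result, which gives for molecules the surface-order bound known for finite components.

\begin{theorem}\label{thm:molecules}
Let $m\geq 2$ and $\alpha>\alpha_c$. There are a finite set $\Xi\subset\R$ and constants $c,C>0$, depending only on $m$ and $\alpha$, such that the following holds for every $k\geq1$.
\begin{enumerate}
\item The probability that $\Gamma$ has a molecule, with any eigenvalue outside $\Xi$, whose support meets $[0,1]^m$ and has at least $k$ vertices, is at most $C\exp(-ck^{(m-1)/m})$.
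\item The atoms of $\mu$ are algebraic numbers, and those of degree at least $k$ have total mass at most $C\exp(-ck^{(m-1)/m})$.
\end{enumerate}
\end{theorem}

\subsection{Unique continuation}
Molecules violate unique continuation. On the torus we prove that, outside $\Xi$, small molecules are the only obstruction.

\begin{theorem}\label{thm:uc}
Let $M=\R^m/\Z^m$ with $m\geq2$, and let $\alpha>\alpha_c$. There is $C>0$ such that the following holds with probability tending to one. If an eigenfunction of $\Gamma_n$ with eigenvalue outside $\Xi$ vanishes at all vertices in some ball of radius $C(\log n)^{1/(m-1)}n^{-1/m}$, then it is a sum of molecules with disjoint supports, each having at most $C(\log n)^{m/(m-1)}$ vertices.
\end{theorem}

We do not know whether $\Xi$ can be taken to be empty, or whether $\mu_{\rm c}$ has an absolutely continuous part.

\begin{rmk}[Related work on spectral measures]
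Nyberg, Gross and Bassler \cite{NGB} observed numerically a discrete and a continuous part in the spectrum of the non-normalized Laplacian of random geometric graphs. We know of no earlier proof that $\mu_{\rm c}\neq0$ for any $m$ and $\alpha$. The closest theorem is due to Bordenave, Sen and Vir\'ag \cite{BSV}: the expected spectral measure of the adjacency operator of supercritical bond percolation on $\Z^2$ has a continuous part. They ask about higher dimensions. Their argument uses planarity and bounds the total mass of the atoms, so it does not locate the continuous part. For supercritical Galton--Watson trees, an absolutely continuous part and its support are found in \cite{BCS}. Knowles and Polzer \cite{KP} study graphs with independent decorations. For finitely supported eigenfunctions and their relation to atoms, see \cite{CCFST,Ves,Vep}.
\end{rmk}

\begin{rmk}[Related work on unique continuation]
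Unique continuation and lower bounds on supports have been studied for Bernoulli potentials on the lattice \cite{DS,Li,Eig}, and for harmonic functions on periodic planar graphs \cite{BCG}. In our setting the graph itself is random, it is not planar, and it has finitely supported eigenfunctions for a dense set of eigenvalues.
\end{rmk}

\subsection{The method}
We first treat the eigenvalue as a formal variable. The eigenvalue equation then obeys an ultrametric maximum principle. We use it to show that, in a typical large block, a solution cannot have thin support. A block of fixed size cannot distinguish the formal variable from a real number outside a finite set. Consequently, each block on the border of the support of a real eigenfunction imposes many linear conditions. The symmetry of the operator makes the conditions coming from different blocks independent, whatever the rest of the graph is. A Peierls argument then gives Theorems \ref{thm:molecules} and \ref{thm:uc}. Finally, if $\mu_{\rm c}$ missed an interval, a modification of the graph of size $k$ would force a molecule of size $e^{ck}$, which Theorem \ref{thm:molecules} forbids.

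Several ingredients have precedents. We resample a sparse set of places, as with the free sites of \cite{BK}. We replace a pendant graph by an energy-dependent potential, as in \cite{KP}. Minors are used to relate the support of an eigenfunction to the degree of its eigenvalue in \cite{Til}. Lemma \ref{lem:count} is an ultrametric version of the fingerprint argument of \cite{KW}. The alternating form in Section \ref{sec:fronts} is modelled on the computation of entanglement for stabilizer states \cite{FCYBC}.

\subsection*{Structure of the paper}
Section \ref{sec:laplacian} contains basic facts on the Laplacian and on $\mu$. In Section \ref{sec:sites} we describe the local configurations that are resampled. In Section \ref{sec:formal} we study supports of formal solutions, and in Section \ref{sec:fronts} we pass to real eigenvalues. Theorems \ref{thm:molecules} and \ref{thm:uc} are proved in Section \ref{sec:molecules}, and Theorem \ref{thm:support} in Section \ref{sec:continuous}.

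\section{The normalized Laplacian and the limit measure}\label{sec:laplacian}

We rescale so that edges join points at distance at most $1$. The vertex set $P$ of $\Gamma$ is then a Poisson process of intensity $\kappa=(2\alpha)^m$. Euclidean balls are denoted by $\B(x,r)$, and $e_x$ is the indicator function of a vertex $x$. Constants $c,C$ depend only on $m$ and $\alpha$. Two points of a cubic lattice, or two cubes of a grid, are \emph{$*$-adjacent} if they differ by at most one step in each coordinate.

\begin{definition}
Let $A$ and $D$ be the adjacency and degree matrices of a locally finite graph. We give each isolated vertex a loop, so that $A=D=1$ there. The normalized Laplacian is $\hat L=I-D^{-1/2}AD^{-1/2}$, and $\nu_x$ is its spectral measure at $e_x$. We put
\[
H(\zeta):=\zeta D-A,
\]
and we call $f$ an \emph{eigenfunction} with eigenvalue $\lambda$ if $H(1-\lambda)f=0$. Equivalently, $D^{1/2}f$, which has the same support, is an eigenvector of $\hat L$. For a set $S$ of vertices, $H_S$ is the principal submatrix on $S$, with the degrees of the whole graph.
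\end{definition}

\begin{prop}
The measures $\E\mu_n$ converge weakly to
\begin{equation}\label{eq:mu}
\mu=\frac1\kappa\,\E\sum_{x\in P\cap[0,1]^m}\nu_x .
\end{equation}
\end{prop}
\begin{proof}
The integral of $(1-\lambda)^k$ against $\nu_x$ is the $k$-step return probability of the random walk from $x$. It is bounded, and it is determined by the graph ball of radius $k+1$ around $x$. In rescaled normal coordinates around a sample point, the metric converges to the flat one and the other points converge to $P$; see \cite[Section 3]{ALL}. Hence the law of this graph ball converges, and so do all moments.
\end{proof}

The next lemma is standard in related settings \cite{Ves,Vep}.

\begin{lem}\label{lem:atoms}
Fix $\lambda$. Almost surely, every vertex $x$ of $\Gamma$ with $\nu_x(\{\lambda\})>0$ lies in the support of a molecule with eigenvalue $\lambda$.
\end{lem}
\begin{proof}
Inside $\ker(\hat L-\lambda)\subset\ell^2(P)$, let $\mathcal H$ be the orthogonal complement of the finitely supported vectors, and let $\pi$ be the projection onto $\mathcal H$. Let $Q$ be a cube. If $g\in\mathcal H$ vanishes within distance $1$ of $\partial Q$, then $g1_Q$ is a finitely supported element of the kernel. It is orthogonal to $g$, hence zero. So $\sum_{x\in Q}\pi(x,x)\leq\rank(1_Q\pi)$ is at most the number of vertices within distance $1$ of $\partial Q$. Taking expectations and letting $Q$ grow, stationarity gives $\pi=0$.
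\end{proof}

\begin{definition}
Let $z$ be a formal variable. We give the field $\R(z)$ the ultrametric absolute value $|g|=2^{\deg g}$, and we write $H=H(z)$. A \emph{formal function} is a function on the vertices with values in $\R(z)$. The \emph{sources} of $u$ are the vertices where $Hu\neq0$.
\end{definition}

\begin{lem}\label{lem:max}
Let $u$ be a formal function and let $S$ be a finite set of vertices.
\begin{enumerate}
\item If $x$ is not a source of $u$, then $|u(y)|\geq2|u(x)|$ for some neighbour $y$ of $x$.
\item $H_S$ is invertible, and $G_S:=H_S^{-1}$ satisfies $|G_S(x,y)|=2^{-1-d_S(x,y)}$, where $d_S$ is the graph distance within $S$.
\end{enumerate}
\end{lem}
\begin{proof}
The first claim follows from $z\deg(x)u(x)=\sum_{y\sim x}u(y)$. For the second, expand $G_S=\sum_{k\geq0}z^{-k-1}(D_S^{-1}A_S)^kD_S^{-1}$. The coefficient of $z^{-k-1}$ at $(x,y)$ is nonzero exactly when $S$ contains a walk of length $k$ from $x$ to $y$.
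\end{proof}

\section{Blocks, tails and sites}\label{sec:sites}

In Sections \ref{sec:sites}--\ref{sec:molecules} we assume $\alpha>\alpha_c$.

\subsection{Blocks}
Let $\ell$ be a large even integer and let $L=\ell^{2m}$. Constants do not depend on $L$, which will be fixed in Section \ref{sec:molecules}. A \emph{block} $B$ is a cube of the grid $L\Z^m$, and $aB$ is the concentric cube of side $aL$. An \emph{$\ell$-cube} is a cube of the grid $\ell\Z^m$. An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has probability $O(L^{-a})$ for every $a$, uniformly in $B$.

When working with one block, we use the geometric graph on $P\cap100B$. We let $V=V_B$ be the union of its components of Euclidean diameter at least $\log^2L$.

\begin{lem}\label{lem:perc}
The following hold w.o.p.
\begin{enumerate}
\item Every unit ball contains at most $\log^2L$ points of $P\cap 100B$.
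\item Every cube of side $5\log^2L$ in $90B$ meets $V$.
\item Any $x,y\in V\cap90B$ are joined by a path which stays within distance $C\log^2L$ of the segment $[x,y]$ and has length at most $(1+|x-y|)\log^CL$.
\end{enumerate}
\end{lem}
\begin{proof}
The first claim is a Poisson tail bound. By a theorem of Penrose and Pisztora (\cite{PP}, see also \cite[Chapter 10]{Pen}), for large $t$ the following has probability at least $1-e^{-ct}$: the graph in a cube of side $t$ has a component which crosses the cube in every direction, and all other components have diameter less than $t/10$. Apply this to all cubes in $100B$ with integer corners and side $4\lceil\log^2L\rceil$. The crossing components lie in $V$, and those of two cubes which differ by a unit translation intersect. Moreover, each vertex of $V\cap 90B$ belongs to the crossing component of a cube almost centred at it. This gives (2) and the path in (3). Its length is bounded using (1).
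\end{proof}

\subsection{Tails}

\begin{definition}
A \emph{tail} of length $h$ with \emph{anchor} $x$ is a sequence of disjoint cliques $T_1,\ldots,T_h$, not containing $x$, with $|T_1|=1$ and $|T_i|\in\{1,2\}$. We require that $T_i$ is completely joined to $T_{i-1}$, where $T_0=\{x\}$, and that no other edge leaves the tail or joins two of its cliques. The \emph{type} of the tail is $\sigma=(|T_2|,\ldots,|T_h|)$.
\end{definition}

\begin{lem}\label{lem:tail}
Suppose that a formal function $u$ has no source in a tail of type $\sigma$. Then each value of $u$ on the tail is $u(x)$ times a nonzero element of $\R(z)$ which depends only on $\sigma$ and on the vertex. The tail contributes the term $\tau_\sigma u(x)$ to $Hu(x)$, where $|\tau_\sigma|=1/2$. Distinct types of the same length have distinct $\tau_\sigma$.
\end{lem}
\begin{proof}
Let $T$ be the tail and $T_1=\{t\}$. On $T$ we have $u=u(x)G_T(\cdot,t)$, and $\tau_\sigma=-G_T(t,t)$. Lemma \ref{lem:max} gives all claims but the last. By symmetry $u$ has a constant value $u_i$ on $T_i$. With $a_i=|T_i|$ and $a_{h+1}=0$, the equation reads
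\begin{equation}\label{eq:rec}
a_{i-1}u_{i-1}=\bigl(z(a_{i-1}+a_i+a_{i+1}-1)-(a_i-1)\bigr)u_i-a_{i+1}u_{i+1}.
\end{equation}
Take $u(x)=1$. Since $|u_{i+1}/u_i|<1$, the data $a_{i-1}$, $a_i$, $u_{i-1}/u_i$ determine $a_{i+1}$ through the coefficient of $z$, and then they determine $u_i/u_{i+1}$. So $\tau_\sigma=-u_1/u_0$ determines $\sigma$.
\end{proof}

\subsection{Sites}
Let $h$ be a large integer and let $\eta=h^{-20m}$. A \emph{cell} is a closed ball of radius $h$ centred at a point of $(h/m)\Z^m$. Every point of $\R^m$ lies in the cell with the nearest centre. We split the cells into $(4m)^m$ \emph{classes}, according to their centres modulo $4h\Z^m$. The \emph{ports} of a cell are the vertices outside it and within distance $1$ of it. The \emph{depth} of a point of a cell is its distance from the boundary sphere.

Fix a maximal $\eta$-separated subset $p_1,\ldots,p_{N_h}$ of this sphere, the same for all cells up to translation. Then $N_h\leq h^C$. Let $\Omega_j$ be the part of $\B(p_j,\eta^4)$ inside the cell. For $0\leq i\leq h$, let $\Omega_{j,i}$ be the ball centred at depth $1-\eta^3+2i/3$ on the radius through $p_j$, with radius $\eta^4$ if $i=0$ and $1/100$ otherwise.

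\begin{definition}
We define the following events for a cell.
\begin{itemize}
\item $E_0$: the cell contains one point $y_j$ in each $\Omega_j$, and nothing else. These points form the \emph{net}.
\item $E_j$, for $1\leq j\leq N_h$: the cell contains a net, one point in each of $\Omega_{j,0}$ and $\Omega_{j,1}$, one or two points in each $\Omega_{j,i}$ with $i\geq2$, and nothing else.
\end{itemize}
The cell is a \emph{site} if some $E_j$ with $j\geq1$ occurs. We denote the probability of this by $\delta$. Clearly $\delta\geq\exp(-h^{C})$.
\end{definition}

On $E_j$, the points in $\Omega_{j,1},\ldots,\Omega_{j,h}$ form a tail, whose anchor is the point in $\Omega_{j,0}$. The anchor is adjacent to $y_j$ and to no other point of the net. Indeed, for $j'\neq j$ the squared distance from the centre of $\Omega_{j,0}$ to $p_{j'}$ is at least $(1-\eta^3)^2+\eta^2/2$. Since $m\geq2$, the net is connected.

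\begin{definition}
A cell is \emph{resolving} if every port $v$ is at distance between $\eta^{1/10}$ and $1-\eta^{1/10}$ from it, and admits indices $j,j'$ with the following properties. The port $v$ is within distance $1$ of all points of $\Omega_j$ and of no point of $\Omega_{j'}$. Every other port is within distance $1$ of either all or none of the points of $\Omega_j\cup\Omega_{j'}$.
\end{definition}

This property depends only on the ports.

\begin{lem}\label{lem:resolve}
A cell is resolving with probability tending to $1$ as $h\to\infty$. Suppose that a cell is resolving, that one of $E_0,\ldots,E_{N_h}$ occurs, and that the formal function $u$ has no source in the cell.
\begin{enumerate}
\item If $E_j$ occurs with $j\geq 1$ and $u$ vanishes at the anchor, then $u$ vanishes on the tail and at $y_j$.
\item If $u$ vanishes on the net, and at the anchor if there is one, then $u$ vanishes in the cell and at all ports.
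\end{enumerate}
\end{lem}
\begin{proof}
The condition on distances fails with probability $O(h^{m-1}\eta^{1/10})$. Consider a port $v$ at distance $a\leq1-\eta^{1/10}$ from the cell. Move a distance $t$ along a great circle from the point of the sphere nearest to $v$. The squared distance to $v$ becomes $a^2+2h(h+a)(1-\cos(t/h))$. It equals $1$ at some $t_0\geq c\eta^{1/20}$, and at $t_0\pm\eta^{1/2}$ it differs from $1$ by at least $c\eta^{11/20}\gg\eta$. Choose $p_j$ and $p_{j'}$ within distance $\eta$ of these two positions. They have the required properties unless the distance from another port to the position $t_0$ is within $2\eta^{1/2}$ of $1$. By the Mecke formula, this happens for some $v$ with probability $O(h^{m-1}\eta^{1/2})$.

For (1), use Lemma \ref{lem:tail} and then the equation at the anchor, whose only neighbour outside the tail is $y_j$. In (2), $u$ vanishes in the cell by (1). For a port $v$ with indices $j,j'$, the difference of the equations at $y_j$ and $y_{j'}$ is $u(v)=0$.
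\end{proof}

Fix a finite family of cells. Its \emph{skeleton} consists of the list of its sites with their indices $j$, and of all points of $P$ outside the balls $\Omega_{j,i}$, $i\geq2$, of these sites.

\begin{lem}\label{lem:indep}
Given the skeleton, the tails of the sites are independent, and every type has probability at most $1/K$, where $K=e^{ch}$.
\end{lem}
\begin{proof}
Suppose that a second cell meets a ball $\Omega_{j,i}$, $i\geq2$, of a site. The two centres are at distance between $h/m$ and $2h-2$. Hence some point of the net of the site has depth between $1/4$ and $3/4$ in the second cell. That cell is then not a site, whatever the tails are. So the skeleton only tells us that each of the balls in question contains one or two points. These balls are disjoint and have a fixed volume.
\end{proof}

A tail is a dead end, and it lies in the convex hull of its net. Therefore it does not affect graph distances between the other vertices, or diameters of components.

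\subsection{The two levels}
For a block $B$ we use the cells contained in $90B$, with two values of $h$:
\[
h_1=\lfloor(\log\log L)^2\rfloor,\qquad h_2=\lfloor(\log L)^\gamma\rfloor .
\]
Here $\gamma\in(0,1)$ is so small that $\delta_2=L^{-o(1)}$. We speak of sites, anchors and skeletons of \emph{level} $1$ or $2$, with parameters $\delta_1,K_1$ and $\delta_2,K_2$. We only ever condition on the skeleton of one level. We write
\[
a\lesssim b\quad\text{if}\quad a\leq(\delta_1^{-1}\log L)^C\,b,\qquad\text{and we set}\qquad\eps:=K_2^{-1/10}.
\]
Three facts will be used repeatedly: $K_1$ exceeds every power of $\log L$; every factor hidden in $\lesssim$ is $\eps^{-o(1)}$; and $\eps=L^{-o(1)}$. By the Chernoff bound in each class, w.o.p.
\begin{equation}\label{eq:anchors}
\text{every $\ell$-cube contains at most $\delta_2\ell^m$ anchors of level $2$.}
\end{equation}

\section{Supports of formal solutions}\label{sec:formal}

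In this section we fix a block, and all functions are formal. A vertex is \emph{visible} for $u$ if $u$ does not vanish there. Our aim is the following result.

\begin{theorem}\label{thm:thick}
The following hold w.o.p.
\begin{enumerate}
\item Every $u$ supported in $V\cap50B$ with $b$ sources satisfies $|\supp u|\lesssim b^{m/(m-1)}$.
\item Let $x\in V\cap 30B$ and $1\leq r\leq L$. If a function $u$ on $V$ is not identically zero on $\B(x,1)$ and has no source in $\B(x,r)\setminus\{x\}$, then $|\supp u\cap\B(x,r)|\gtrsim r^m$.
\end{enumerate}
\end{theorem}

The proof is in Section \ref{sec:proofthick}. The intermediate results will be needed again in Section \ref{sec:fronts}.

\subsection{Anchors see the support}

\begin{lem}\label{lem:sample}
Fix a graph with at most $L^{m+1}$ vertices, and at most $L^{m+1}$ sets $\Pi_i$ of vertices. Let $\Pi_i'\subset\Pi_i$ be independent random subsets, each vertex of $\Pi_i$ belonging to $\Pi'_i$ with probability at least $\theta$. Then the following holds w.o.p.\ for all $b\geq1$. If $u$ has at most $b$ sources and vanishes on all but at most $b$ of the $\Pi_i'$, then it vanishes on all but at most $3\theta^{-1}b\log^2L$ of the $\Pi_i$.
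\end{lem}
\begin{proof}
Fix the sources and the exceptional indices, for which there are at most $L^{Cb}$ choices. The functions with sources in the chosen set form a space of dimension at most $b$. Go through the other indices in order, each time passing to the subspace of functions which vanish on $\Pi_i'$. Call $i$ \emph{live} if the current space does not vanish on $\Pi_i$ when we reach $i$. At a live index the dimension drops with conditional probability at least $\theta$. It drops at most $b$ times. So there are more than $2\theta^{-1}b\log^2L$ live indices with probability at most $\exp(-cb\log^2L)$. Every non-exceptional $i$ with $u|_{\Pi_i}\neq0$ is live, and a union bound concludes the proof.
\end{proof}

\begin{prop}\label{prop:see}
At either level the following holds w.o.p. If $u$ is supported in $60B$ and has $b$ sources and $v$ visible anchors, then
\[
|\supp u|\leq\delta^{-1}(b+v)\log^CL .
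\]
\end{prop}
\begin{proof}
In Steps 1 and 2 we fix a class and condition on the points outside its cells. We consider only its resolving cells, and we also condition on the contents of the others. Let $E=E_0\cup\dots\cup E_{N_h}$, and call a cell \emph{prepared} if $E$ occurs. Note that $\delta\leq\Pp(E)\leq1/2$.

\emph{Step 1: from anchors to nets.} Condition further on which cells are prepared, on their nets, and on the contents of the unprepared cells. Deleting the anchors and tails of the prepared cells leaves a deterministic graph. For the $i$-th prepared cell, let $\Pi_i$ be its net. Let $\Pi_i'=\{y_j\}$ on $E_j$ for $j\geq1$, and $\Pi'_i=\emptyset$ on $E_0$. We may take $\theta=\delta/(N_h\Pp(E))$.

Restrict $u$ to this graph. By Lemma \ref{lem:resolve}(1), a cell with no source and no visible anchor acquires no source, and $u$ vanishes on its $\Pi_i'$. Each of the other cells, of which there are at most $b+v$, acquires at most one source. By Lemma \ref{lem:sample}, the number $n_1$ of prepared cells whose net has a visible point satisfies
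\[
n_1\leq\Pp(E)\,\delta^{-1}(b+v)\log^CL .
\]

\emph{Step 2: from nets to ports.} We drop the additional conditioning of Step 1. Generate the content of each cell by drawing a sample conditioned on $E^c$, and replacing it with probability $\Pp(E)$ by a sample conditioned on $E$. Consider the graph before the replacements. W.o.p.\ it has at most $\log^CL$ vertices within distance $1$ of each cell. Let $\Pi_i$ be the set of ports of the $i$-th cell. Let $\Pi_i'=\Pi_i$ if this cell is replaced, and $\Pi_i'=\emptyset$ otherwise.

Transfer $u$ to this graph by setting it equal to zero inside the replaced cells. By Lemma \ref{lem:resolve}(2), $u$ vanishes in the cell and at the ports for all but $b+v+n_1$ of the replaced cells, and then no source is created. So the new function has at most $(b+v+n_1)\log^CL$ sources. By Lemma \ref{lem:sample} with $\theta=\Pp(E)$, at most $\delta^{-1}(b+v)\log^CL$ resolving cells have a visible port.

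\emph{Step 3: from ports to the support.} The centres of the non-resolving cells form a site percolation with bounded range of dependence and density tending to zero. So w.o.p.\ they contain no $*$-connected set of more than $\log^2L$ centres. By Lemma \ref{lem:max}(1), from any visible vertex there is a path to a source along which $|u|$ increases. Suppose that this path travels a distance $h\log^3L$. The centres nearest to its vertices, up to the time when it has travelled half that distance, form a $*$-connected set of more than $\log^2L$ centres. So the path visits a resolving cell and later leaves it, necessarily through a visible port.

Thus every visible vertex is within distance $h\log^3L$ of a source or of a cell counted in Step 2. Lemma \ref{lem:perc}(1) concludes the proof.
\end{proof}

\subsection{Discordant pairs}
A \emph{domain} is a set $S=V\cap Q$, where $Q$ is a cube with integer corners and $10B\subset Q\subset60B$. When we speak of a function \emph{on the domain $S$}, we extend it by zero and count only its sources in $S$.

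Fix a level, and condition on a skeleton which is compatible with Lemma \ref{lem:perc}. Consider pairs $(x_i,y_i)$ of anchors in $S$, at distance at least $L$ from $\partial Q$. We call the family of pairs \emph{separated} if, for some $r\geq1$,
\[
|x_i-y_i|\leq r\quad\text{and}\quad|x_i-x_j|\geq r\log^{C_0}L\qquad\text{for all }i\text{ and all }j\neq i.
\]
Using Lemma \ref{lem:perc}(3), we fix $C_0$ so that this implies $d_S(x_i,y_i)<d_S(x_j,y_i)$. A pair $(x,y)$ is \emph{discordant} for $u$ if $u(x)\neq0=u(y)$.

\begin{lem}\label{lem:pairs}
Fix a separated family of $k$ pairs, and condition also on all tails except those at the $x_i$. For $b\geq 1$, the probability that all the pairs are discordant for some function on the domain $S$ with at most $b$ sources is at most $L^{Cb}(2/K)^k$.
\end{lem}
\begin{proof}
Let $X=\{x_1,\ldots,x_k\}$, and let $S^\circ$ be $S$ without the tails at $X$. Write $\tau_x$ for $\tau_\sigma$, where $\sigma$ is the type at $x$. By Lemma \ref{lem:tail}, the restriction of such a function $u$ to $S^\circ$ satisfies
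\begin{equation}\label{eq:reduced}
H_{S^\circ}u+\sum_{x\in X}\tau_xu(x)e_x=0\qquad\text{outside a set $I$ with $|I|\leq b$.}
\end{equation}
Here a source in a tail has been replaced by its anchor. Fix $I$, for which there are at most $L^{Cb}$ choices. Let $U$ be the space of functions $u$ on $S^\circ$ which vanish at all $y_i$ and for which $H_{S^\circ}u$ is supported in $I\cup X$. This space does not depend on the types at $X$. In each row of the matrix $(G_{S^\circ}(y_i,x_j))$, the diagonal entry is strictly larger than the others. So this matrix is invertible, and $\dim U\leq b$.

Each $x\in X\setminus I$ gives one linear equation on $U$, which depends only on the type at $x$. The common solution space is cut out by at most $b$ of these equations, and there are at most $2^k$ ways to choose them. Once their types are revealed, the solution space is known. It has to contain a function which vanishes nowhere on $X$. So it determines $\tau_x$, and hence the type, at each of the remaining points of $X\setminus I$. There are at least $k-2b$ such points. The claim follows from Lemma \ref{lem:indep} and $K\leq L$.
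\end{proof}

Specifying where the visible anchors are would normally cost a factor $L^C$ per anchor, which Lemma \ref{lem:pairs} cannot absorb. The next deterministic lemma reduces this factor to $4$.

\begin{lem}\label{lem:count}
Let $G$ be a square matrix over $\R(z)$ with entries of absolute value at most $1/2$. Let $X$ and $I$ be sets of indices with $|I|\leq b$. Consider all vectors $u=G(\varphi+\psi)$, where $\varphi$ is supported in $I$, $\psi$ is supported in $X$, and $|\psi(x)|\leq|u(x)|$ for all $x$. Then at most $2^{b+2v}$ sets of size $v$ arise as $X\cap\supp u$.
\end{lem}
\begin{proof}
Given $X'\subset X$, call $N\subset X'$ \emph{norming} on $X'$ for a space $\mathcal W$ if $\max_N|w|=\|w\|$ for all $w\in\mathcal W$, where $\|w\|=\max_{X'}|w|$.

Suppose that $N$ is norming for a hyperplane $\mathcal W_0\subset\mathcal W$. We claim that it becomes norming for $\mathcal W$ after adding at most one point. If it is not already norming, choose $w\in\mathcal W$ and $p\in X'$ with $\max_N|w|<|w(p)|=\|w\|$. Consider $w_0+aw$ with $w_0\in\mathcal W_0$ and $a\neq0$. If $\|w_0\|\geq\|aw\|$, its norm is attained at a point of $N$ where $|w_0|$ is largest. Otherwise it is attained at $p$. This proves the claim.

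For $T\subset X$, let $\mathcal W_T$ be the span of the columns of $G$ indexed by $I\cup T$. We explore $u$, maintaining a set $T$ of visible points and a set $N$ which is norming on $X\setminus T$ for $\mathcal W_T$. All choices follow a fixed rule. We start with $T=\emptyset$ and $|N|\leq b$. At each step we take a point $x\in N$ which has not been queried, and we ask whether $u(x)\neq0$. If so, we move $x$ from $N$ to $T$. The set $N\setminus\{x\}$ is norming for $\{w\in\mathcal W_T:w(x)=0\}$, which has codimension at most two in $\mathcal W_{T\cup\{x\}}$. So adding at most two points restores the invariant. We stop when all points of $N$ have been queried. At that time $u$ vanishes on $N$.

We claim that then $T=X\cap\supp u$. Otherwise $a:=\max_{X\setminus T}|u|>0$. Write $u=w+G(\psi1_{X\setminus T})$ with $w\in\mathcal W_T$. The second term is everywhere at most $a/2$ in absolute value. So $\max_{X\setminus T}|w|=a$. This maximum is attained at a point of $N$, where $u$ cannot vanish, a contradiction.

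Thus a set of size $v$ is determined by at most $b+2v$ binary answers.
\end{proof}

\subsection{Dense boxes}
In this subsection we use level $1$. Let $R=\lceil\delta_1^{-1}\log^{C_1}L\rceil$, and call the cubes of the grid $R\Z^m$ \emph{small}. If $C_1$ is large, then w.o.p.\ every small cube in $60B$ contains an anchor which belongs to $V$. To see this, take $y\in V$ in the cube and restrict $G_{V\cap70B}(\cdot,y)$ to the cube. The resulting function is supported in $V$, has at least $R^m/\log^CL$ visible vertices, and has at most $R^{m-1}\log^CL$ sources. By Proposition \ref{prop:see} it has a visible anchor.

\begin{definition}
The \emph{representative} of a small cube is its lexicographically first anchor in $V$. Let $q=\lceil\log^{mC_0+3}L\rceil$. A \emph{box} is a cube of the grid $qR\Z^m$ contained in $60B$. It is \emph{dense} for $u$ if at least half of its $q^m$ representatives are visible. An \emph{interface} of $u$ is a pair of boxes with a common face, of which exactly one is dense.
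\end{definition}

The representatives are determined by the skeleton, and $qR\lesssim1$.

\begin{lem}\label{lem:dense}
W.o.p., every $u$ supported in $V\cap50B$ with $b$ sources satisfies
\[
|\supp u|\lesssim b+\#\{\text{dense boxes}\}.
\]
\end{lem}
\begin{proof}
We may assume $b\geq1$, and we use the domain $V\cap60B$. Consider all pairs $(x,y)$ lying in a common box that meets $50B$, where $x$ is an anchor in $V$ and $y$ is a representative. By greedy colouring, we split them into $\lesssim1$ separated families.

Fix one family, and let $X$ be the set of its first coordinates. Let $v$ be the number of visible points of $X$ and let $k$ be the number of discordant pairs. We claim that w.o.p., for all $u$,
\begin{equation}\label{eq:quarter}
k\leq v/4+b\log^2L .
\end{equation}
Condition on the tails not anchored in $X$. By \eqref{eq:reduced}, Lemma \ref{lem:count} applies with $G=G_{S^\circ}$ and $\psi(x)=-\tau_xu(x)$. So the set of visible points of $X$ belongs to a list of at most $L^{Cb}2^{2v}$ sets, which does not depend on the types at $X$. For each of them there are at most $2^v$ choices of the discordant pairs. By Lemma \ref{lem:pairs}, a given triple $(b,v,k)$ violating \eqref{eq:quarter} has probability at most $L^{Cb}(2^{13}/K_1)^k\leq e^{-k}$. Summing over the triples proves the claim.

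Let $v_0$ be the total number of visible anchors, and let $v_1$ be the number of those outside the dense boxes. Each of the latter is the first coordinate of at least $q^m/2$ discordant pairs. Summing \eqref{eq:quarter} over the families gives $q^m(v_1/2-v_0/4)\lesssim b$. Hence $v_0\lesssim b+(v_0-v_1)\lesssim b+\#\{\text{dense boxes}\}$. We conclude by Proposition \ref{prop:see}.
\end{proof}

\begin{lem}\label{lem:perimeter}
W.o.p., every function on a domain $V\cap Q$ with $b$ sources has at most $Cb$ interfaces at distance at least $L$ from $\partial Q$.
\end{lem}
\begin{proof}
Again we may assume $b\geq1$. If there are more interfaces, select $b$ of them at mutual distance at least $qR$. By the discrete isoperimetric inequality, each contains at least $cq^{m-1}\geq cq$ discordant pairs of representatives of adjacent small cubes. By the choice of $q$, we can keep $k_0=\lceil\log^2L\rceil$ pairs in each, in such a way that all $bk_0$ pairs form a separated family. There are at most $L^{Cb}(Cq^m)^{bk_0}$ such families. By Lemma \ref{lem:pairs}, the probability is at most $L^{Cb}(Cq^m/K_1)^{bk_0}\leq e^{-bk_0}$. We sum this over $b$ and $Q$.
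\end{proof}

\begin{cor}\label{cor:local}
The following holds on the events above. Let $Q_0\subset50B$ be a cube of side $r\geq\ell$. Suppose that a function $u$ on $V$ has $\gtrsim r^m$ visible vertices and at most $r^{m-1}$ sources in $Q_0$, and that it vanishes on a subcube of side $r/5$. Then $Q_0$ contains $\gtrsim r^{m-1}$ interfaces of $u$.
\end{cor}
\begin{proof}
The function $u1_{Q_0}$ has $\lesssim r^{m-1}$ sources, and $O(r^{m-1})$ boxes meet $\partial Q_0$. By Lemma \ref{lem:dense}, $Q_0$ contains $\gtrsim r^m$ dense boxes. A fixed proportion of its boxes are not dense. The isoperimetric inequality in a discrete cube gives the claim.
\end{proof}

\subsection{Proof of Theorem \ref{thm:thick}}\label{sec:proofthick}
Apply Lemma \ref{lem:perimeter} with $Q=60B$. By the isoperimetric inequality in $\Z^m$, a function as in (1) has at most $Cb^{m/(m-1)}$ dense boxes. Lemma \ref{lem:dense} then gives (1).

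For (2), let $N(t)=|\supp u\cap\B(x,t)|$ and $u_t=u1_{\B(x,t)}$, where $2\leq t\leq r-1$. Every source of $u_t$ other than $x$ has a visible neighbour in $\B(x,t+1)\setminus\B(x,t-1)$. There is at least one such source. Otherwise $u_t$ would be a nonzero multiple of $G_{V\cap60B}(\cdot,x)$, which vanishes nowhere on $V\cap 50B$. Applying (1) to $u_t$, we get
\[
N(t+1)-N(t-1)\gtrsim N(t-1)^{(m-1)/m}.
\]
Since $N(1)\geq1$, it follows that $N(t+1)^{1/m}-N(t-1)^{1/m}\gtrsim1$. Summing over even $t$ proves (2).\qed

\section{Fronts}\label{sec:fronts}

\begin{definition}
A function $f$ has a \emph{front} at the block $B$ if it vanishes on $V_B\cap B$ but not on $V_B\cap3B$. Its \emph{null region} $\mathcal Y_B(f)$ is the union of the $\ell$-cubes $Q_0\subset20B$ such that $f$ vanishes on $V_B\cap Q_0$. We put $Y_B=V_B\cap\mathcal Y_B(f)$.
\end{definition}

\begin{definition}
Let $Z\subset\R$ consist of the real zeros of the nonzero minors of $H$, for all graphs with at most $L^{m+1}$ vertices, and of the real zeros of $\tau_\sigma-\tau_{\sigma'}$, for all distinct types of length $h_2$. It is a finite set which depends on $L$.
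\end{definition}

The next theorem says that an eigenfunction is unlikely to have many fronts.

\begin{theorem}\label{thm:fronts}
For every $a>0$ the following holds if $L$ is large enough. Let $\Sigma$ be a finite set of blocks, and let $W$ be the set of points of $P$ in a fixed cube which contains $100B$ for all $B\in\Sigma$. Then
\[
\Pp\{\exists\,\zeta\in\R\setminus Z\ \ \exists f\in\ker H_W(\zeta)\text{ with a front at every }B\in\Sigma\}\leq(1+\E|W|)\,e^{-a|\Sigma|}.
\]
The same holds if $W$ is a Poisson process on a flat torus into which that cube embeds.
\end{theorem}

We prove this in Section \ref{sec:prooffronts}, after studying a single block. From now on, anchors are of level $2$, and we write $\delta=\delta_2$, $K=K_2$ and
\[
s:=\lceil L^{m-1}\ell^{-1/2}\rceil .
\]

\subsection{The formal case}

\begin{lem}\label{lem:null}
The following hold w.o.p.\ for every formal function $f$ on $V$ with no source in $25B$ and with a front at $B$.
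\begin{enumerate}
\item $\mathcal Y_B(f)$ belongs to a deterministic list of at most $e^s$ regions.
\item $f$ vanishes at no more than $\eps\delta L^m$ anchors of $(V\cap20B)\setminus Y_B$.
\end{enumerate}
\end{lem}
\begin{proof}
The function $f1_{25B}$ has $b\lesssim L^{m-1}$ sources. Let $Q_0\subset 20B$ be an $\ell$-cube outside the null region. By Theorem \ref{thm:thick}(2), $3Q_0$ contains $\gtrsim\ell^m$ visible vertices.

If $Q_0$ shares a face with the null region, then $5Q_0$ contains $\gtrsim\ell^{m-1}$ interfaces by Corollary \ref{cor:local}. By Lemma \ref{lem:perimeter} there are $\lesssim(L/\ell)^{m-1}$ such faces. They determine the null region, since it contains $B$. So the logarithm of the number of possible regions is $\lesssim(L/\ell)^{m-1}$, hence at most $s$. This proves (1).

For (2), consider the pairs of anchors of $V\cap21B$ at distance at most $3m\ell$. Proposition \ref{prop:see}, applied to $f1_{3Q_0}$, gives $\gtrsim\delta\ell^m$ visible anchors in $3Q_0$. So each anchor counted in (2) is the second coordinate of $\gtrsim\delta\ell^m$ discordant pairs.

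By \eqref{eq:anchors}, the pairs split into $\lesssim(\delta\ell^m)^2$ separated families, each with at most $(L/\ell)^m$ members. Let $k=\lceil\eps^2(L/\ell)^m\rceil=L^{m-1/2-o(1)}$. By Lemma \ref{lem:pairs}, the probability that a given family has $k$ discordant pairs, for some function with at most $b$ sources, is at most
\[
L^{Cb}\Bigl(\frac{2e}{\eps^2K}\Bigr)^k\leq e^{-k}.
\]
So w.o.p.\ there are $\lesssim(\delta\ell^m)^2k$ discordant pairs in all. The number of anchors counted in (2) is therefore $\lesssim\eps^2\delta L^m$, hence at most $\eps\delta L^m$.
\end{proof}

\begin{lem}\label{lem:rank}
The following holds w.o.p. If $S$ is a domain and $X\subset V\cap4B$ satisfies $|X|\gtrsim L^m$, then the submatrix $G_S(V\cap B,X)$ has rank $\gtrsim L^{m-1}$.
\end{lem}
\begin{proof}
Suppose that the rank is at most $t$, where $1\leq t\leq L^{m-1}$ is an integer. Choose greedily a set $I\subset X$ of $2t$ points at mutual distance greater than $2r$, where $1\leq r\leq L/2$ and $r^m\gtrsim L^m/t$. The kernel of $G_S(V\cap B,I)$ has dimension at least $t$, so it contains a vector $\varphi$ with at least $t$ nonzero entries. The function $u=G_S\varphi$ vanishes on $B$. By Theorem \ref{thm:thick}(2) at each point of $\supp\varphi$, it has $\gtrsim tr^m\gtrsim L^m$ visible vertices in $5B$. By Corollary \ref{cor:local} it has $\gtrsim L^{m-1}$ interfaces there. Lemma \ref{lem:perimeter} now gives $t\gtrsim L^{m-1}$.
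\end{proof}

We call $B$ \emph{good} if the conclusions of Lemmas \ref{lem:perc}, \ref{lem:dense}, \ref{lem:perimeter}, \ref{lem:null} and \ref{lem:rank}, of Proposition \ref{prop:see} and of Theorem \ref{thm:thick} hold, together with \eqref{eq:anchors}. This event depends only on $P\cap100B$, and its probability tends to $1$ as $L\to\infty$, uniformly in $B$.

\subsection{The real case}
Given a set $Y$ of vertices and $\zeta\in\R$, we define an alternating form on finitely supported real functions by
\[
\omega_Y(u,w):=\sum_{x\notin Y}\bigl(u(x)\,H(\zeta)w(x)-w(x)\,H(\zeta)u(x)\bigr).
\]

\begin{prop}\label{prop:form}
Let $B$ be good and let $\zeta\in\R\setminus Z$. Let $f$ satisfy $H(\zeta)f=0$ on $V\cap25B$ and have a front at $B$. Put $Y=Y_B$ and $V'=(V\cap20B)\setminus Y$. Let $F\subset V'$ contain all but at most $\eps\delta L^m$ of the anchors of $V'$ which are visible for $f$. Then there are a set $X\subset V'$ and a space $\mathcal S$ of real functions supported in $V\cap12B$ such that:
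\begin{enumerate}
\item for each $x\in X$ there is $u$ supported in $V'$ with $H(\zeta)u-e_x$ supported in $F$;
\item $H(\zeta)u$ is supported in $X\cup Y$ for every $u\in\mathcal S$;
\item $\omega_Y$ has rank at least $8s$ on $\mathcal S$.
\end{enumerate}
\end{prop}
\begin{proof}
Since $\zeta\notin Z$, every submatrix of $H$ has the same rank over $\R(z)$ as at $\zeta$. By Jacobi's formula for the minors of an inverse, the same is true for the submatrices of each $G_S$. Whether all solutions of a homogeneous linear system vanish at a given coordinate is a condition on ranks. Moreover, over an infinite field, a generic solution is nonzero wherever some solution is. Hence there is a formal function with no source in $25B$ and with the same zeros as $f$ in $V\cap26B$. So Lemma \ref{lem:null} and Theorem \ref{thm:thick}(2) apply to the support of $f$.

\emph{The set $X$.} Consider the functions $g$ with $H(\zeta)g=0$ on $V'$ and $g=0$ on $F$. Let $X$ be the set of points of $V'$ where all of them vanish, and let $\Delta=V'\setminus X$. Since $H$ is symmetric, (1) holds by duality.

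As above, there is a formal $g$ with $Hg=0$ on $V'$ and $g=0$ on $F$ which vanishes nowhere on $\Delta$. The sources of $g1_{V'}$ lie within distance $1$ of the faces of the $\ell$-cubes, so there are $\lesssim L^m/\ell$ of them. Its visible anchors lie in $V'\setminus F$, so there are at most $2\eps\delta L^m$ of them by Lemma \ref{lem:null}(2). Proposition \ref{prop:see} gives
\[
|\Delta|\lesssim\delta^{-1}(L^m/\ell+\eps\delta L^m)\lesssim\eps L^m .
\]
On the other hand, $f$ has $\gtrsim L^m$ visible vertices in $V\cap4B$, and none of them is in $Y$. So $|X\cap4B|\gtrsim L^m$.

\emph{The space $\mathcal S$.} By the pigeonhole principle, there is a domain $S=V\cap Q$ with $Q\subset12B$ such that the number $b$ of points of $\Delta\setminus S$ adjacent to $S$ satisfies $b\lesssim\eps L^{m-1}$. Write $X_S,Y_S,\Delta_S$ for the intersections with $S$. By Lemma \ref{lem:rank},
\[
\rank G_S(X_S,Y_S)\geq4s+2b .
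\]
Let $\tilde H$ be the Schur complement of $H_{\Delta_S}(\zeta)$ in $H_S(\zeta)$. It is indexed by $X_S\cup Y_S$, and its inverse is the corresponding part of $G_S(\zeta)$. The $(X_S,Y_S)$ blocks of $\tilde H$ and $\tilde H^{-1}$ have the same rank, because $\tilde H$ maps the kernel of the first block bijectively onto that of the second (this is the nullity theorem of \cite{FM}).

Take arbitrary values on $X_S$ and zero on $Y_S$. Extend them to $\Delta_S$ by solving the equation there, and by zero outside $S$. At most $b$ linear conditions ensure that the equation holds on all of $\Delta$. Let $\mathcal S_X$ be the resulting space, and define $\mathcal S_Y$ in the same way with $X_S$ and $Y_S$ exchanged. Then $\mathcal S=\mathcal S_X\oplus\mathcal S_Y$ satisfies (2).

The form $\omega_Y$ vanishes on $\mathcal S_X$ by the symmetry of $H$, and on $\mathcal S_Y$ term by term. For $u\in\mathcal S_X$ and $w\in\mathcal S_Y$,
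\[
\omega_Y(u,w)=\sum_{x\in X_S}\sum_{y\in Y_S}u(x)\tilde H(x,y)w(y).
\]
This pairing has rank at least $(4s+2b)-2b=4s$, which gives (3).
\end{proof}

\subsection{Proof of Theorem \ref{thm:fronts}}\label{sec:prooffronts}
Fix blocks $B_1,\ldots,B_r\in\Sigma$ such that the cubes $100B_i$ are disjoint. We shall prove that
\begin{equation}\label{eq:main}
\Pp\left\{\begin{array}{c}\text{all $B_i$ are good, and for some $\zeta\in\R\setminus Z$}\\ \text{some $f\in\ker H_W(\zeta)$ has a front at each $B_i$}\end{array}\right\}\leq2\,\E|W|\,e^{-sr}.
\end{equation}
Condition on the level $2$ skeleton of the cells in the cubes $90B_i$. Fix for each $i$ a region $\mathcal Y_i$ from the list of Lemma \ref{lem:null}(1), and put $Y=\bigcup_iV_{B_i}\cap\mathcal Y_i$. Call \emph{candidates} the anchors in the cubes $20B_i$. For $\zeta\in\R$, consider the quotient
\[
\mathcal Q_\zeta:=\R^W/\{H_W(\zeta)u:\ u|_Y=0\}.
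\]
A tuple of vertices $x$ is \emph{free} at $\zeta$ if the classes of the $e_x$ are linearly independent in $\mathcal Q_\zeta$. A tuple $T$ of $2sr$ distinct candidates is a \emph{witness} if there are $\zeta\in\R\setminus Z$ and $f\in\ker H_W(\zeta)$ such that $f|_Y=0$, $f$ vanishes nowhere on $T$, and $T$ is free at $\zeta$.

\subsubsection{A given tuple is rarely a witness}
We claim that, given the skeleton,
\begin{equation}\label{eq:witness}
\Pp\{T\text{ is a witness}\}\leq2\,\E|W|\,K^{-sr}.
\end{equation}
Split $T$ into halves $T^1$ and $T^2$. For $T'\subset T$, let $U_\zeta(T')$ be the space of functions $u$ on $W$ with $u|_Y=0$ and with $H_W(\zeta)u$ supported in $T'$. Let $U_z(T')$ be the corresponding formal space.

Suppose that $T$ is a witness, with $\zeta$ and $f$. By freeness, all the spaces $U_\zeta(T')$ are equal to $U_\zeta(\emptyset)$, which has some dimension $d\geq1$. Since $H_W$ is formally invertible, $U_z(T^1)\cap U_z(T^2)=0$. Therefore
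\[
\dim U_z(T^1)+\dim U_z(T^2)\leq\dim U_z(T)\leq\dim U_\zeta(T)=d .
\]
So $\dim U_z(T^j)<\dim U_\zeta(T^j)$ for $j=1$ or $j=2$. Fix $j$, and condition on all tails except those at $T^j$.

Since $\zeta\notin Z$, the function $f$ vanishes nowhere on the tails at $T^j$, so these tails are disjoint from $Y$. Let $W^\circ$ be $W$ without them. Let $H'$ be the submatrix of $H$ with rows $W^\circ\setminus T^j$ and columns $W^\circ\setminus Y$. Restriction to $W^\circ$ identifies $U_\zeta(T^j)$ with $\ker H'(\zeta)$, and likewise for $z$. The matrix $H'$ does not depend on the tails at $T^j$, and its rank drops at $\zeta$. So $\zeta$ is one of at most $|W^\circ|$ numbers which are known before these tails are revealed.

Fix one of these numbers. For each $x\in T^j$, the known space $\ker H'(\zeta)$ must contain some $u$ with $u(x)\neq0$. Since $U_\zeta(T^j)=U_\zeta(\emptyset)$, we must have $H_{W^\circ}(\zeta)u(x)+\tau_x(\zeta)u(x)=0$. This determines $\tau_x(\zeta)$, and hence the type at $x$, because $\zeta\notin Z$. Lemma \ref{lem:indep} now gives \eqref{eq:witness}.

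\subsubsection{Fronts produce many witnesses}
Suppose that the event in \eqref{eq:main} occurs, with $\zeta$ and $f$. As in the proof of Proposition \ref{prop:form}, the null regions of $f$ belong to the lists of Lemma \ref{lem:null}(1). Suppose that they are the $\mathcal Y_i$. We build a free tuple of visible candidates one element at a time.

Assume that fewer than $2sr$ elements have been chosen, and let $\mathcal F\subset\mathcal Q_\zeta$ be the span of their classes. Let $F_i$ be the set of $x\in(V_{B_i}\cap20B_i)\setminus Y$ such that the class of $e_x$ lies in $\mathcal F$. Call $B_i$ \emph{exhausted} if $F_i$ satisfies the hypothesis of Proposition \ref{prop:form}. We claim that fewer than $r/2$ blocks are exhausted.

Suppose not, and let $\mathcal S$ be the sum of the spaces which Proposition \ref{prop:form} gives for the exhausted blocks. The summands have distant supports, so $\omega_Y$ has rank at least $4sr$ on $\mathcal S$. Map $u\in\mathcal S$ to the class of $1_{W\setminus Y}H_W(\zeta)u$ in $\mathcal Q_\zeta$. By properties (1) and (2), the image lies in $\mathcal F$.

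Let $u_1,u_2$ be in the kernel of this map, and abbreviate $H_W(\zeta)$ to $H$. Then $1_{W\setminus Y}Hu_i=Hw_i$ for some $w_i$ which vanish on $Y$. Hence
\[
\langle u_1,1_{W\setminus Y}Hu_2\rangle=\langle u_1,Hw_2\rangle=\langle Hu_1,w_2\rangle=\langle Hw_1,w_2\rangle .
\]
The last expression is symmetric in the two indices, so $\omega_Y(u_1,u_2)=0$. The kernel is thus isotropic, and its codimension is at least half the rank of $\omega_Y$. This gives $\dim\mathcal F\geq2sr$, a contradiction.

So at each step there are at least $(r/2)\eps\delta L^m$ visible candidates which keep the tuple free. By \eqref{eq:anchors} there are at most $r\delta(20L)^m$ candidates in all. A proportion at least $(c\eps)^{2sr}$ of all tuples are therefore witnesses.

\subsubsection{Conclusion}
Apply Markov's inequality to the proportion of witnesses, using \eqref{eq:witness}. Then sum over the at most $e^{sr}$ choices of regions, and average over the skeleton. The probability in \eqref{eq:main} is at most
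\[
2\,\E|W|\,\bigl(e\,(c\eps)^{-2}K^{-1}\bigr)^{sr}.
\]
Since $K^{-1}=\eps^{10}$, this proves \eqref{eq:main} for large $L$.

Finally, let $r=\lceil|\Sigma|/(2\cdot101^m)\rceil$. The set $\Sigma$ contains $2r-1$ blocks whose cubes $100B$ are disjoint. Either $r$ of them are good or $r$ of them are not. If $p_L$ bounds the probability that a block is not good, then the probability in the theorem is at most
\[
2^{|\Sigma|}\bigl(p_L^{\,r}+2\,\E|W|\,e^{-sr}\bigr).
\]
The theorem follows, since $p_L\to0$ and $s\to\infty$ as $L\to\infty$. We have not used the geometry of $W$ outside the cubes $100B$, so the proof applies to the torus as well.\qed

\section{Molecules}\label{sec:molecules}

We use two standard facts about blocks. First, at most $e^{C_2N}$ $*$-connected sets of $N$ blocks contain a given block, where $C_2$ depends only on $m$. Second, let $\mathcal A$ be a $*$-connected set of blocks, and let $\mathcal N$ be a component of its complement for adjacency along faces. Then the set $\Sigma(\mathcal A,\mathcal N)$ of blocks of $\mathcal N$ which are $*$-adjacent to $\mathcal A$ is connected \cite{Tim}. By the isoperimetric inequality,
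\begin{equation}\label{eq:iso}
|\Sigma(\mathcal A,\mathcal N)|\geq c\min(|\mathcal A|,|\mathcal N|)^{(m-1)/m}.
\end{equation}
We now fix $L$ so that Theorem \ref{thm:fronts} holds with $a=C_2+2$, and we put $\Xi=\{1-\zeta:\zeta\in Z\}$. From here on, constants may depend on this choice.

\subsection{Proof of Theorem \ref{thm:molecules}}
Let $f$ be a molecule as in (1), and let $\mathcal A$ be the set of blocks which meet its support. It is $*$-connected. If $c_1$ is small, a Poisson tail bound and a union bound give the following: with probability at least $1-Ce^{-ck}$, no $*$-connected set of at most $c_1k$ blocks meeting the unit cube contains $k$ points. So we may assume that $|\mathcal A|\geq c_1k$, and also that $k$ is large.

Let $\mathcal N$ be the unbounded component of the complement of $\mathcal A$, and let $\Sigma=\Sigma(\mathcal A,\mathcal N)$. Then $N:=|\Sigma|\geq ck^{(m-1)/m}$, and both $\Sigma$ and $\mathcal A$ lie within distance $CN$ of the origin. The support of $f$ lies in a single component of $\Gamma$, of diameter at least $L$. So for $B\in\Sigma$, the points of the support in $3B$ belong to $V_B$, and $f$ has a front at $B$. Apply Theorem \ref{thm:fronts} to each possible $\Sigma$, with a cube of side $CN$ centred at the origin. The probability is at most
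\[
\sum_{N\geq ck^{(m-1)/m}}CN^{2m}e^{C_2N}e^{-aN},
\]
which proves (1).

If a molecule has support $S$ and eigenvalue $\lambda$, then $\det H_S(1-\lambda)=0$. So $\lambda$ is algebraic of degree at most $|S|$. By Lemma \ref{lem:atoms}, every atom of $\mu$ is therefore algebraic. Let $k$ exceed the degrees of the elements of $\Xi$, and let $\mathcal E_k$ be the event in (1). By \eqref{eq:mu} and Lemma \ref{lem:atoms}, the atoms of degree at least $k$ have total mass at most $\kappa^{-1}\E\bigl(|P\cap[0,1]^m|\,1_{\mathcal E_k}\bigr)$. The Cauchy--Schwarz inequality gives (2).\qed

\subsection{Proof of Theorem \ref{thm:uc}}
After rescaling, the torus has volume $n/\kappa$. A Poisson variable of mean $n$ equals $n$ with probability at least $cn^{-1/2}$. So it is enough to show that the statement fails with probability $O(1/n)$ for the Poisson process on the torus. We lift this process periodically to $\R^m$.

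Suppose that the statement fails with a constant $C_3$. Then there is a molecule $f$, with eigenvalue outside $\Xi$ and more than $k=C_3(\log n)^{m/(m-1)}$ vertices, which vanishes on a ball of radius $cC_3(\log n)^{1/(m-1)}$. Consider the blocks which meet the lifted support of $f$. Let $\mathcal A$ be a $*$-connected component of them which comes within distance $Cn^{1/m}$ of the origin. It contains a lift of every point of the support. As in the previous proof, $|\mathcal A|\geq c_1k$ outside an event of probability $O(ne^{-ck})$.

Lift the ball to within distance $Cn^{1/m}$ of the origin. Let $\mathcal N$ be the component of the complement of $\mathcal A$ which contains the blocks inside this ball. If $C_3$ is large, then by \eqref{eq:iso} the set $\Sigma(\mathcal A,\mathcal N)$ has at least $N=\lceil3\log n\rceil$ blocks. It meets every path of blocks from the ball to $\mathcal A$. So it contains a connected set $\Sigma$ of exactly $N$ blocks within distance $Cn^{1/m}$ of the origin. As before, $f$ has a front at each block of $\Sigma$.

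There are $O(ne^{C_2N})$ such sets $\Sigma$. Each lies in a cube of side $O(\log n)$, which embeds in the torus. By Theorem \ref{thm:fronts} the total probability is $O(n^2e^{-2N})=O(1/n)$.\qed

\section{The continuous part of the limit measure}\label{sec:continuous}

\subsection{Preliminaries}
We need exponentially many tails which remain distinguishable at every energy in an interval. If $u$ is a real function, its \emph{data} at a tail are the pair $(u(x),u(t))$, where $x$ is the anchor and $T_1=\{t\}$.

\begin{lem}\label{lem:words}
Every nonempty open interval in $(0,2)$ contains a nonempty open interval $J$ with the following property. There is a constant $C_J$ such that, for every $k\geq1$, there are $2^k$ types of length at most $C_Jk$ satisfying:
\begin{enumerate}
\item all of them begin with the same path, and in any graph containing one of these tails, some vertex $y$ of this path has $\nu_y(J)>0$;
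\item if $\lambda\in J$, then solutions of $H(1-\lambda)u=0$ on two tails of distinct types from the list cannot have proportional nonzero data.
\end{enumerate}
\end{lem}
\begin{proof}
We build types by concatenating the two strings $(1)$ and $(2,1,1)$. After each string, the last two cliques are single vertices. The mean values $u_i$ of a solution on the cliques satisfy \eqref{eq:rec} with $\zeta=1-\lambda$ in place of $z$. So the pair of values on the last two cliques before a string is obtained from the pair after it by a matrix $M_1(\zeta)$ or $M_2(\zeta)$. These matrices have polynomial entries and determinant one, and
\[
M_1(\zeta)=\begin{pmatrix}2\zeta&-1\\1&0\end{pmatrix}.
\]
At the end of the tail the pair is a multiple of $(\zeta,1)$. So for a word $w$ in the two strings, the data are a multiple of $M_w(\zeta)(\zeta,1)$, where $M_w$ is the corresponding product.

Choose a transcendental $\zeta_0$ with $1-\zeta_0$ in the given interval. The matrix $M_1(\zeta_0)$ is elliptic of infinite order, so its positive powers are dense in a conjugate $O$ of $SO(2)$. The matrix $M_2(\zeta_0)$ is not in $O$. Otherwise it would commute with $M_1(\zeta_0)$, and the types $(1,2,1,1)$ and $(2,1,1,1)$ would contradict Lemma \ref{lem:tail}. By the Cartan decomposition, $M_2(\zeta_0)^{-1}\in OM_2(\zeta_0)O$. So the closed semigroup generated by the two matrices is a group which properly contains $O$. Since $O$ is a maximal subgroup, this group is $SL_2(\R)$.

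Hence there are two words whose M\"obius maps at $\zeta_0$ send $[-1,1]$ into disjoint closed subintervals of $(-1,1)$. This remains true for $\zeta$ in an open interval around $\zeta_0$, which we take to be $1-J$. Since $\zeta\in[-1,1]$, the $2^k$ concatenations of $k$ such words send $\zeta$ to distinct points. This gives (2), and (2) is preserved if we put a path of length $p$ in front of every word.

On that path, a truncated plane wave $\psi$ satisfies $\|(\hat L-(1-\zeta_0))\psi\|\leq Cp^{-1/2}\|\psi\|$. If $p$ is large in terms of $J$, then $1_J(\hat L)\psi\neq0$. This gives (1).
\end{proof}

\subsection{Proof of Theorem \ref{thm:support}}
If all components of $\Gamma$ are finite, then every $\nu_x$ is carried by the countable set of eigenvalues of finite graphs. So $\mu_{\rm c}=0$ by \eqref{eq:mu}.

Let $\alpha>\alpha_c$, and suppose that $\mu_{\rm c}(J)=0$ for some nonempty open interval $J\subset(0,2)$. Shrinking $J$, we may assume that it is disjoint from $\Xi$ and satisfies Lemma \ref{lem:words}. From now on, constants may depend on $J$. By \eqref{eq:mu} and stationarity, almost surely the restriction of every $\nu_y$ to $J$ is carried by the countably many atoms of $\mu$. By Lemma \ref{lem:atoms}, almost surely
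\begin{equation}\label{eq:hyp}
\nu_y(J)>0\ \Longrightarrow\ \text{$y$ lies in the support of a molecule with eigenvalue in $J$.}
\end{equation}

Let $k$ be large, $h=\lceil C_Jk\rceil$ and $r=2^{k/(2m)}$. Consider the cell of radius $h$ centred at the origin. With probability tending to $1$ as $k\to\infty$, the points outside the cell satisfy the following:
\begin{itemize}
\item the cell is resolving;
\item some port lies in an infinite component of the graph outside the cell;
\item fewer than $2^{k-1}$ of the points lie in $\B(0,r)$.
\end{itemize}
Take such a configuration and add a net and a point $x\in\Omega_{1,0}$. Let $\Gamma^\circ$ be the component of $x$. It contains the net and all the ports, so it is infinite. For each type $\sigma$ of Lemma \ref{lem:words}, complete the configuration with a tail of type $\sigma$ in the balls $\Omega_{1,1},\Omega_{1,2},\ldots$. The cell has a content of this form with probability at least $\exp(-h^C)$. Given this event, the law of the net and of $x$ does not depend on $\sigma$. So for almost every choice of the outer points, the net and $x$, property \eqref{eq:hyp} holds in all $2^k$ completed graphs.

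By Lemma \ref{lem:words}(1), for each $\sigma$ there is a molecule $f_\sigma$ with eigenvalue $\lambda_\sigma\in J$ which does not vanish on the initial path of the tail. By the recurrence along that path, its data are nonzero. Let $H^\circ$ be the principal submatrix of $H$ on $\Gamma^\circ$ in the completed graph; it is the same for all $\sigma$. The restriction $g_\sigma$ of $f_\sigma$ to $\Gamma^\circ$ satisfies
\begin{equation}\label{eq:source}
H^\circ(1-\lambda_\sigma)g_\sigma=f_\sigma(t)\,e_x .
\end{equation}
In particular $g_\sigma\neq0$. If $\lambda_\sigma=\lambda_{\sigma'}$, then the symmetry of $H^\circ$ gives $f_\sigma(t)f_{\sigma'}(x)=f_{\sigma'}(t)f_\sigma(x)$, so $\sigma=\sigma'$ by Lemma \ref{lem:words}(2). The $2^k$ numbers $\lambda_\sigma$ are therefore distinct.

Let $H'$ be the submatrix of $H^\circ$ whose columns are the vertices in $\B(0,r)$ and whose rows are the vertices other than $x$. It has fewer than $2^k$ columns. It is injective over $\R(z)$. Indeed, an element of its kernel is a multiple of $G_S(\cdot,x)$ for every large finite connected $S\subset\Gamma^\circ$, and this function vanishes nowhere on $S$. So $H'(\zeta)$ fails to be injective for fewer than $2^k$ values of $\zeta$. By \eqref{eq:source}, some $g_\sigma$ is not supported in $\B(0,r)$. The support of the molecule $f_\sigma$ then meets the cell and has at least $(r-h)/2$ vertices.

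We have shown that such a molecule exists with probability at least $\frac12\exp(-h^C)$. By Theorem \ref{thm:molecules}, this probability is at most $Ch^m\exp(-cr^{(m-1)/m})$. Since $h$ is linear in $k$ and $r$ is exponential in $k$, this is a contradiction for large $k$.\qed

\begin{thebibliography}{CCFST86}

\bibitem[ALL18]{ALL} A. Auffinger, A. Lerario and E. Lundberg, \emph{Topologies of random geometric complexes on Riemannian manifolds in the thermodynamic limit}, arXiv:1812.09224.

\bibitem[BCG23]{BCG} A. Bou-Rabee, W. Cooperman and S. Ganguly, \emph{Unique continuation on planar graphs}, arXiv:2309.13728.

\bibitem[BCS26]{BCS} E. Bordiga, G. Cipolloni and M. Salvi, \emph{Sharp threshold for the emergence of absolutely continuous spectrum in Galton--Watson trees}, arXiv:2612.26946.

\bibitem[BK05]{BK} J. Bourgain and C. E. Kenig, \emph{On localization in the continuous Anderson--Bernoulli model in higher dimension}, Invent. Math. 161 (2005), 389--426.

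\bibitem[BSV17]{BSV} C. Bordenave, A. Sen and B. Vir\'ag, \emph{Mean quantum percolation}, J. Eur. Math. Soc. 19 (2017), 3679--3707.

\bibitem[CCFST86]{CCFST} J. T. Chayes, L. Chayes, J. R. Franz, J. P. Sethna and S. A. Trugman, \emph{On the density of states for the quantum percolation problem}, J. Phys. A 19 (1986), L1173--L1177.

\bibitem[DS20]{DS} J. Ding and C. Smart, \emph{Localization near the edge for the Anderson Bernoulli model on the two dimensional lattice}, Invent. Math. 219 (2020), 467--506.

\bibitem[Eig26]{Eig} \emph{Eigenfunctions of Bernoulli Schr\"odinger operators have almost full support}, preprint, arXiv:2612.35493.

\bibitem[FCYBC04]{FCYBC} D. Fattal, T. S. Cubitt, Y. Yamamoto, S. Bravyi and I. L. Chuang, \emph{Entanglement in the stabilizer formalism}, arXiv:quant-ph/0406168.

\bibitem[FM86]{FM} M. Fiedler and T. L. Markham, \emph{Completing a matrix when certain entries of its inverse are specified}, Linear Algebra Appl. 74 (1986), 225--237.

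\bibitem[KP26]{KP} A. Knowles and S. Polzer, \emph{Density of states of randomly sprinkled graphs}, arXiv:2609.17348.

\bibitem[KW82]{KW} D. J. Kleitman and K. J. Winston, \emph{On the number of graphs without 4-cycles}, Discrete Math. 41 (1982), 167--172.

\bibitem[Li22]{Li} L. Li, \emph{Anderson--Bernoulli localization at large disorder on the 2D lattice}, Comm. Math. Phys. 393 (2022), 151--214.

\bibitem[LM19]{LM} A. Lerario and R. Mulas, \emph{Random geometric complexes and graphs on Riemannian manifolds in the thermodynamic limit}, arXiv:1906.07092.

\bibitem[NGB14]{NGB} A. Nyberg, T. Gross and K. E. Bassler, \emph{Mesoscopic structures and the Laplacian spectra of random geometric graphs}, arXiv:1412.1009.

\bibitem[Pen03]{Pen} M. Penrose, \emph{Random Geometric Graphs}, Oxford University Press, 2003.

\bibitem[PP96]{PP} M. Penrose and A. Pisztora, \emph{Large deviations for discrete and continuous percolation}, Adv. in Appl. Probab. 28 (1996), 29--52.

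\bibitem[Til26]{Til} \emph{Tile Laplacians under mutual local derivability}, preprint, arXiv:2612.38823.

\bibitem[Tim13]{Tim} \'A. Tim\'ar, \emph{Boundary-connectivity via graph theory}, Proc. Amer. Math. Soc. 141 (2013), 475--480.

\bibitem[Vep26]{Vep} G. Veprev, \emph{Localization of eigenfunctions in amenable unimodular random networks}, arXiv:2606.17187.

\bibitem[Ves05]{Ves} I. Veseli\'c, \emph{Spectral analysis of percolation Hamiltonians}, Math. Ann. 331 (2005), 841--865.

\end{thebibliography}
\end{document}
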